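# Deciding stability for semialgebraic vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the stability of a vector equilibrium problem can be determined from its data. The problems are finite-dimensional, with a compact convex feasible set and a continuous objective map that vanishes on the diagonal and is cone-convex in its second variable. Both are perturbed arbitrarily within this class. For semialgebraic data with an objective map continuously differentiable in its second variable, we give an algorithm that decides whether the weak solution maps of the Minty and Stampacchia problems are continuous at the given data. No monotonicity, strict convexity or interior point is required. The Stampacchia test rests on homotopy classes of maps into spheres.

Two negative results mark the limits of this theorem. No algorithm decides whether one prescribed Stampacchia solution is stable, even for skew-symmetric affine vector variational inequalities on a box, and even if only monotone perturbations are allowed. Without differentiability, continuity of the whole Stampacchia solution map is also undecidable.

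**Key words:** Vector equilibrium problem, Lower stability, Semialgebraic set, Homotopy, Decidability

## INTRODUCTION

A vector equilibrium problem asks for a feasible point that no other feasible point improves in all criteria at once. The model grew out of Giannessi's vector variational inequalities [1] and includes vector optimization; see [2]. Since data are known only approximately, one wants the solution set to depend continuously on them. For continuous data on compact sets, upper continuity is automatic. The difficulty lies in lower continuity.

Cheng and Zhu [3] and Gong [4] obtained lower continuity by scalarization, under assumptions of strict monotonicity type. Wong [5] used degree conditions. Fang, Li and Teo [6] and Zhong and Huang [7] used conditions on gap functions, which concern a prescribed family of problems and involve its perturbed solution sets. Recently, Dai and Linh [8] treated Minty and Stampacchia problems with moving feasible sets, replacing monotonicity by strict quasiconcavity. They observed that hypotheses about unknown solution sets or auxiliary problems are hard to apply. This raises a basic question. Is there a necessary and sufficient test for stability that uses only the reference data and can always be carried out?

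For one prescribed semialgebraic family, quantifier elimination gives such a test. It does not apply to the quantifier "for all continuous perturbations". We answer the question for finite-dimensional problems with compact convex feasible sets and continuous objective maps that vanish on the diagonal and are cone-convex in the second variable.

1. If the reference data are semialgebraic and the objective map is continuously differentiable in its second variable, continuity of the Minty and Stampacchia solution maps is decidable (Theorem 4.1).
2. Stability of a single Stampacchia solution is undecidable, already for monotone affine variational inequalities (Theorem 5.1).
3. Without differentiability, continuity of the Stampacchia solution map is undecidable for semialgebraic data (Theorem 5.3).

The first two statements are compatible because stable solutions form a closed set. It therefore suffices to test a dense set of solutions, and on a suitable dense set the test asks only whether a map into a sphere is null-homotopic.

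Stable solutions are the essential solutions of Fort [9], which O'Neill [10] related to the fixed point index. The closest earlier work is that of Franek and Krčál [11]. They reduced robust solvability of systems of equations to extension problems, proving it decidable in a range of dimensions and undecidable in general. Our algorithm has no restriction on dimensions. We use a variant of Robinson's normal map [12], a Lyapunov–Schmidt reduction, the homotopy algorithm of Filakovský and Vokřínek [13], and the undecidability theorems of Čadek et al. [14] and of Novikov and Boone [15].

Section 2 collects definitions and tools. Section 3 gives criteria for lower stability, and Section 4 turns them into an algorithm. Section 5 proves the negative results.

## PRELIMINARIES

Let $C\subset\mathbb R^m$ be a closed, convex, pointed and solid cone with dual cone $C^*$. Write $a\le b$ if $b-a\in C$, and $a<b$ if $b-a\in\operatorname{int}C$. Fix $e\in\operatorname{int}C$ and put $\Delta=\{\xi\in C^*:\langle\xi,e\rangle=1\}$, a compact set. We denote the closed Euclidean unit ball by $\mathbb B$ and the unit sphere of $\mathbb R^n$ by $\mathbb S^{n-1}$.

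Let $\mathcal P$ be the set of pairs $(f,K)$ such that

- $K\subset\mathbb R^n$ is nonempty, compact and convex;
- $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ is continuous, $f(x,x)=0$, and each $f(x,\cdot)$ is $C$-convex, that is, convex for the order $\le$.

Convergence in $\mathcal P$ means locally uniform convergence of the maps and Hausdorff convergence of the sets. The Stampacchia and Minty problems are:

(SEP) find $x\in K$ such that $f(x,y)\notin-\operatorname{int}C$ for all $y\in K$;

(MEP) find $x\in K$ such that $f(y,x)\notin\operatorname{int}C$ for all $y\in K$.

Their solution sets are $\Psi(f,K)$ and $\Omega(f,K)$. Vector variational inequalities are the case $f(x,y)=F(x)(y-x)$.

We write $\Pi$ for the metric projection onto $K$ and $N_K(x)$ for the normal cone. If $K_k\to K$, the projections $\Pi_k$ onto $K_k$ converge to $\Pi$ locally uniformly. Testing with $\Pi_k y$ shows that $\Psi$ and $\Omega$ are closed, and hence upper continuous; compare [8].

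**Definition 2.1.** A solution $x$ of (SEP) is *stable* if $\operatorname{dist}(x,\Psi(f_k,K_k))\to0$ whenever $(f_k,K_k)\to(f,K)$ in $\mathcal P$. Here $\operatorname{dist}(x,\varnothing)=\infty$. Stability for (MEP) is defined with $\Omega$.

Stable solutions form a closed set. Each solution map is continuous at $(f,K)$ exactly when all the corresponding solutions are stable.

**Definition 2.2.** We call $f$ *differentiable* if its derivative $D_2f$ in the second variable exists and is jointly continuous. We then put $F(x)=D_2f(x,x)$. The data are *semialgebraic* if $K$, $C$ and the graph of $f$ are given by finite Boolean combinations of polynomial inequalities with rational coefficients.

These assumptions will concern only the reference problem. For differentiable $f$, convexity shows that $x\in K$ solves (SEP) exactly when $F(x)(K-x)$ misses $-\operatorname{int}C$. By separation, this is equivalent to
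$$-F(x)^T\xi\in N_K(x)\quad\text{for some }\xi\in\Delta. \tag{1}$$
The solution is *proper* if $\xi$ can be chosen in $\operatorname{int}C^*$.

**Lemma 2.3.** For $(f,K)\in\mathcal P$, put $D_f(x)=\{d:f(x,x+sd)<0\text{ for some }s>0\}$.

(a) The set $D_f(x)$ is convex and omits $0$. Moreover, $f(x,x-sd)\ge0$ for all $d\in D_f(x)$ and $s>0$.

(b) There is a continuous map $d:K\setminus\Psi(f,K)\to\mathbb S^{n-1}$ with $d(x)\in D_f(x)$ and $\langle\nu,d(x)\rangle\le0$ for all $\nu\in N_K(x)$.

*Proof.* Part (a) follows from convexity and $f(x,x)=0$. The open sets $\{x:f(x,y)<0\}$, $y\in K$, cover $K\setminus\Psi(f,K)$. A partition of unity gives a continuous $y(x)\in K$ with $f(x,y(x))<0$. Normalize $y(x)-x$. ∎

From now on, put $M=K+\mathbb B$ and $\nu(z)=z-\Pi z$.

**Lemma 2.4.** Let $f$ be differentiable and let $x$ be an unstable solution of (SEP). There are $\rho_0>0$ and continuous maps
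$$d_k:W=\{z\in M:|\Pi z-x|\le\rho_0\}\to\mathbb S^{n-1}$$
with the following property. If $k_j\to\infty$, $z_j\to z$ in $W$ and $d_{k_j}(z_j)\to d$, then
$$F(\Pi z)d\le0,\qquad\langle\nu(z),d\rangle\le0. \tag{2}$$

*Proof.* Choose $\rho_0$ and problems $(f_k,K_k)\to(f,K)$ with no solution in $x+2\rho_0\mathbb B$. For large $k$, this ball contains $\Pi_kW$. Let $d_k$ be the field of Lemma 2.3(b) for $(f_k,K_k)$, composed with $\Pi_k$. Then, for $s>0$,
$$f_k(\Pi_kz,\Pi_kz-sd_k(z))\ge0,\qquad\langle z-\Pi_kz,d_k(z)\rangle\le0.$$
Pass to the limit, divide the first inequality by $s$, and let $s\downarrow0$. ∎

We use Borsuk's homotopy extension theorem in the following form. If two maps from a closed subset of a compact metric space into $\mathbb R^r\setminus\{0\}$ are homotopic and one extends over the space, so does the other. We also need three published results.

**Proposition 2.5.**

(a) [13, Theorem A] There is an algorithm deciding whether two pointed simplicial maps between finite complexes, with simply connected target, are homotopic as pointed maps.

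(b) [14, Theorem 1.1(a)] No algorithm decides, given finite simplicial complexes $A\subset X$ and a simplicial map from $A$ to a fixed triangulated $2$-sphere, whether the map extends continuously over $X$.

(c) (Novikov–Boone; see [15].) There is a finite connected simplicial complex in which null-homotopy of edge loops is undecidable.

From semialgebraic geometry [16, 17] we use quantifier elimination, computation of connected components, triangulation and the following two facts. Small open balls centered at a point of a semialgebraic set meet it in contractible sets. By Hardt's theorem, a continuous semialgebraic map is semialgebraically a product projection over each piece of some finite semialgebraic partition of its target. Triangulations and such trivializations are computable: they exist over the real algebraic numbers, and candidates can be enumerated and checked by quantifier elimination.

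**Lemma 2.6.** Let $r\ge1$ and let $\mathcal A_t\subset\mathbb R^q\times(\mathbb R^r\setminus\{0\})$ be a given semialgebraic family of sets. The parameters $t$ for which the projection $\mathcal A_t\to\mathbb R^r\setminus\{0\}$ is null-homotopic form a computable semialgebraic set. A map with empty domain counts as null-homotopic.

*Proof.* Partition the parameter space into finitely many connected semialgebraic sets over which the family is trivial. These sets are path-connected. A path of parameters gives a homotopy of the projections, so the answer is constant on each set. It remains to decide it at one algebraic parameter.

Triangulation identifies $\mathcal A_t$ with a union of open simplices of a finite complex. This union deformation retracts onto the subcomplex of the barycentric subdivision spanned by their barycenters. Restrict the map to this subcomplex and project radially onto the boundary of the cross-polytope. Subdivide until the star condition for simplicial approximation holds, which can be checked by quantifier elimination. We obtain a simplicial map into an $(r-1)$-sphere.

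For $r=1$, check whether it is constant. For $r=2$, check whether it vanishes on first homology. For $r\ge3$, apply Proposition 2.5(a) to each component; free and pointed null-homotopy agree because the target is simply connected. ∎

## LOWER STABILITY CRITERIA FOR MINTY AND STAMPACCHIA PROBLEMS

Let $f$ be differentiable and let $x$ solve (SEP). Put $E=\ker F(x)$. For $z\in M$, define
$$g(z,\xi)=F(\Pi z)^T\xi+\nu(z),\qquad G(z)=E\cap\{g(z,\xi):\xi\in\operatorname{int}C^*\}.$$
Thus $G(z)$ is the convex set of those residuals of the multiplier rule that lie in $E$. For $\rho>0$, let
$$O=\{z\in M:|\Pi z-x|<\rho,\ G(z)\ne\varnothing\},\qquad Z=\{z\in O:0\in G(z)\}.$$
The projection $\Pi$ maps $Z$ into the set of proper solutions and has convex fibers on $Z$.

**Definition 3.1.** The solution $x$ is *regular* if $F$ has constant rank on the solutions near $x$, and $Z$ is empty or contractible for all small $\rho$.

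In particular, every isolated solution is regular. For $\delta,\eta>0$, put
$$\begin{aligned}
\Xi_\delta&=\{\xi:|\xi|\le1/\delta,\ \xi+\delta\mathbb B\subset C^*\},\\
O_\delta&=\{z\in M:|\Pi z-x|\le\rho-\delta,\ g(z,\xi)\in E\text{ for some }\xi\in\Xi_\delta\},\\
Z_\delta&=Z\cap O_\delta,\qquad L_{\delta,\eta}=\{z\in O_\delta:\operatorname{dist}(z,Z_\delta)=\eta\}.
\end{aligned}$$
The set $O_\delta$ is a compact subset of $O$. Call $(x,\rho,\delta,\eta)$ *null* if either $Z_\delta=\varnothing$, or $E\ne\{0\}$ and the map
$$\{(z,v):z\in L_{\delta,\eta},\ v\in G(z)\}\to E\setminus\{0\},\qquad(z,v)\mapsto v, \tag{3}$$
is null-homotopic.

**Theorem 3.2.** For the problem (SEP), assume that

(i) $f$ is differentiable;

(ii) $x$ is a regular solution.

Then $x$ is unstable if and only if the following condition holds.

(N) For all sufficiently small $\rho>0$ and every $\delta>0$, the quadruple $(x,\rho,\delta,\eta)$ is null for all sufficiently small $\eta>0$.

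*Proof.* Let $\pi$ be the orthogonal projection onto $E^\perp$, the range of $F(x)^T$. Take $\rho$ so small that Definition 3.1 applies and $\pi F(y)^T$ maps onto $E^\perp$ whenever $|y-x|<\rho$. Write
$$T_\eta=\{z\in O_\delta:\operatorname{dist}(z,Z_\delta)\le\eta\}.$$

*Step 1: a reduced equation.* The condition $g(z,\xi)\in E$ is the affine equation $\pi g(z,\xi)=0$ in $\xi$, whose linear part is surjective. Through each solution with $\xi\in\operatorname{int}C^*$ there is therefore a continuous local solution $\xi(z)\in\operatorname{int}C^*$. Hence $O$ is open in $M$. A partition of unity gives a continuous map $h:O\to E$ with $h(z)\in G(z)$.

Let $z\in Z$. Then $\Pi z$ is a solution, so the range of $F(\Pi z)^T$ has dimension $\dim E^\perp$. Since $\pi$ maps this range onto $E^\perp$, it meets $E$ only at $0$. It contains $\nu(z)$, and hence every $g(z,\xi)$. Consequently,
$$G(z)=\{0\}\quad\text{for }z\in Z. \tag{4}$$
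Thus $Z=h^{-1}(0)$, and $Z_\delta$ is compact. By convexity of $G(z)$, the map (3) is null-homotopic exactly when $h:L_{\delta,\eta}\to E\setminus\{0\}$ is.

*Step 2: instability implies (N).* Take the fields of Lemma 2.4 and let $\rho\le\rho_0$. Suppose that $z\in O$ and that a unit vector $d$ satisfies (2). Let $d_E$ be its component in $E$, and write $h(z)=g(z,\xi)$ with $\xi\in\operatorname{int}C^*$. Then
$$\langle d_E,h(z)\rangle=\langle\xi,F(\Pi z)d\rangle+\langle\nu(z),d\rangle\le0,$$
and both summands are nonpositive. If $d_E=0$, both vanish, so $F(\Pi z)d=0$. Then $d\in E^\perp$ is orthogonal to the range of $\pi F(\Pi z)^T$, which is $E^\perp$. This is impossible, so $d_E\neq0$.

Put $v_k=-(d_k)_E$. Lemma 2.4 and compactness now give two facts.

- On each compact subset of $O$, the map $v_k$ has no zero for large $k$.
- On each compact subset of $O\setminus Z$, the segments $[v_k(z),h(z)]$ omit $0$ for large $k$.

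Fix $\delta$ with $Z_\delta\ne\varnothing$. The first fact gives $E\ne\{0\}$. Since $Z$ is contractible, the inclusion $Z_\delta\to O$ is homotopic to a constant. By Tietze's theorem and convexity of $M$, this homotopy extends to a homotopy $O_\delta\times[0,1]\to M$ from the inclusion to that constant. As $O$ is open in $M$, there is $\eta_0>0$ such that $T_{\eta_0}\times[0,1]$ is mapped into a compact subset of $O$.

By the first fact, $v_k:T_{\eta_0}\to E\setminus\{0\}$ is null-homotopic for large $k$. For each $\eta\in(0,\eta_0)$, the second fact shows that $h$ is homotopic to $v_k$ on $L_{\delta,\eta}$ for large $k$. This proves (N).

*Step 3: (N) implies instability.* Fix a small $\rho$ as in (N), a vector $\xi_0\in\operatorname{int}C^*$, and
$$R=1+\max\{|F(y)^T(\xi+t\xi_0)|:y\in K,\ \xi\in\Delta,\ t\in[0,1]\}.$$
Let $0<\varepsilon<\min\{1,\rho/4\}$. Choose $\delta<\rho/2$ such that
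$$(\xi+\varepsilon\xi_0)/s\in\Xi_\delta\quad\text{for all }\xi\in\Delta,\ s\in[\varepsilon,R].$$

If $Z_\delta\ne\varnothing$, use (N), (4) and compactness to choose $\eta$ such that the quadruple is null and
$$z\in T_\eta,\quad\xi\in\Xi_\delta,\quad g(z,\xi)\in E\quad\Longrightarrow\quad|g(z,\xi)|<\varepsilon/R. \tag{5}$$
Borsuk's theorem extends $h|_{L_{\delta,\eta}}$ over $T_\eta$ without zeros. We obtain a continuous $\tilde h:O_\delta\to E\setminus\{0\}$ equal to $h$ outside $T_\eta$. If $Z_\delta=\varnothing$, take $\tilde h=h$ and $T_\eta=\varnothing$.

Extend $\varepsilon\tilde h/|\tilde h|$ to a continuous map $v:M\to E\cap\varepsilon\mathbb B$. We claim that
$$g(z,\xi)\ne-v(z)/s\qquad(z\in O_\delta,\ \xi\in\Xi_\delta,\ s\in[\varepsilon,R]). \tag{6}$$
Indeed, equality would force $z\notin T_\eta$ by (5). The convex set $G(z)$ would then contain both $h(z)$ and a negative multiple of it. This would give $z\in Z_\delta\subset T_\eta$, a contradiction.

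Put $K_\varepsilon=K+\varepsilon\mathbb B$. The map $j(z)=\Pi z+\varepsilon\nu(z)$ is a homeomorphism of $M$ onto $K_\varepsilon$. Define
$$F_\varepsilon(j(z))=F(\Pi z)+e\,\big(\varepsilon g(z,\xi_0)+v(z)\big)^T.$$
Let $V_\varepsilon$ be $F_\varepsilon-F$ composed with the projection onto $K_\varepsilon$, and set
$$f_\varepsilon(a,b)=f(a,b)+V_\varepsilon(a)(b-a).$$
Then $(f_\varepsilon,K_\varepsilon)\to(f,K)$ in $\mathcal P$ as $\varepsilon\downarrow0$.

Suppose that $j(z)$ solves this problem and $|j(z)-x|<\rho/4$. Then $|\Pi z-x|\le\rho-\delta$. Since $K_\varepsilon$ contains $\Pi z+\varepsilon\mathbb B$, its normal cone at $j(z)$ lies in $\mathbb R_+\nu(z)$, and is $\{0\}$ if $|\nu(z)|<1$. Hence (1) gives
$$F(\Pi z)^T(\xi+\varepsilon\xi_0)+s\nu(z)+v(z)=0$$
for some $\xi\in\Delta$ and $s\ge\varepsilon$. We may take $s=\varepsilon$ if $|\nu(z)|<1$. Otherwise the equation gives $s\le R$. Dividing by $s$ shows that $z\in O_\delta$ and contradicts (6). Thus the perturbed problems have no solution in a fixed neighborhood of $x$. ∎

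**Remark 3.3.** The degree of scalarized problems, which underlies conditions such as those in [5], does not detect every stable solution. The next example shows that higher homotopy groups of spheres are needed.

**Example 3.4.** Let $1\le r<n$, and let $h:\mathbb R^n\to\mathbb R^r$ be continuous with an isolated zero at $0$. Let $a_0,\dots,a_{n-r}$ be the vertices of a simplex in $\mathbb R^{n-r}$ with barycenter $0$. Consider the variational inequality with $K=\mathbb B$, $C=\mathbb R_+^{n-r+1}$ and rows $(a_i,h(x))$ of $F(x)$.

The origin is an isolated solution, $E=\{0\}\times\mathbb R^r$, and $G(z)=\{(0,sh(z)):s>0\}$ near $0$. By Theorem 3.2, the origin is stable exactly when $h$, restricted to a small sphere, represents a nonzero element of $\pi_{n-1}(\mathbb S^{r-1})$.

The Hopf map $h(\zeta_1,\zeta_2)=(2\zeta_1\bar\zeta_2,|\zeta_1|^2-|\zeta_2|^2)$ on $\mathbb C^2$ thus gives a stable solution of a problem with two criteria. The only scalarization solved by the origin is the field $(0,h)$, whose zero is removed by an arbitrarily small constant.

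For the Minty problem, no homotopy is involved.

**Theorem 3.5.** For the problem (MEP), assume that $f$ is differentiable. Let $\Omega^\circ$ consist of the proper solutions $x$ of (SEP) such that

(i) $F(x)$ is injective;

(ii) $f(y,x)\notin C$ for every $y\in K\setminus\{x\}$.

Then the stable solutions of (MEP) form the closure of $\Omega^\circ$.

*Proof.* Let $x\in\Omega^\circ$, and choose $\xi\in\operatorname{int}C^*$ with $\nu=-F(x)^T\xi\in N_K(x)$. Given $(f_k,K_k)\to(f,K)$, put $x_k=\Pi_k(x+\nu)$, so that $x_k\to x$.

Suppose that $f_k(y_k,x_k)>0$ along a subsequence, with $y_k\in K_k$. By (ii), $y_k\to x$. We may assume that $d_k=(x_k-y_k)/|x_k-y_k|\to d$. The projection inequality gives $\langle\nu,d\rangle\ge0$. For fixed $s>0$, convexity gives $f_k(y_k,y_k+sd_k)>0$ for large $k$. It follows that $F(x)d\ge0$. But $\langle\xi,F(x)d\rangle\le0$, so $F(x)d=0$, contrary to (i). Hence $x$ is stable, and so is every point of the closure of $\Omega^\circ$.

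Conversely, suppose that $x+2\rho\mathbb B$ misses $\Omega^\circ$. Given $\varepsilon>0$, choose $0<t<\min\{\varepsilon,\rho\}$ such that
$$\big(D_2f(a+\nu,b+\nu)-D_2f(a,b)\big)d>-\varepsilon e \tag{7}$$
for $a,b\in K$, $|\nu|\le t$ and $|d|=1$. Let $x'\in K'=K+t\mathbb B$ with $|x'-x|<\rho$. Put $x_1=\Pi x'$ and $\nu=x'-x_1$; then $x_1\notin\Omega^\circ$. We shall find $y'\in K'$ with
$$f(y',x')+\varepsilon|x'-y'|e>0. \tag{8}$$

If $f(y,x_1)\ge0$ for some $y\in K\setminus\{x_1\}$, take $y'=y+\nu$ and integrate (7) along $[y,x_1]$.

Otherwise, $x_1$ is not a proper solution or $F(x_1)$ is not injective. In both cases $0\notin\operatorname{int}(\nu+F(x_1)^TC^*)$. Separation gives a unit vector $d$ with $F(x_1)d\le0$ and $\langle\nu,d\rangle\le0$. There are therefore points $y'\to x'$ of $x_1+t\mathbb B$ with $(y'-x')/|y'-x'|\to d$. For these points,
$$f(y',x')/|x'-y'|\to-F(x')d>-\varepsilon e$$
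by (7), which again gives (8).

Thus the map $f(a,b)+\varepsilon|b-a|e$ has no Minty solution on $K'$ at distance less than $\rho$ from $x$. Letting $\varepsilon\downarrow0$ shows that $x$ is not stable. ∎

## DECIDING CONTINUITY FOR MINTY AND STAMPACCHIA PROBLEMS

**Theorem 4.1.** For the problems (SEP) and (MEP) with $(f,K)\in\mathcal P$, assume that

(i) the data $f$, $K$ and $C$ are semialgebraic;

(ii) $f$ is differentiable.

Then a single algorithm, valid for all $n$ and $m$, decides from the data whether $\Psi$ is continuous at $(f,K)$ and whether $\Omega$ is continuous at $(f,K)$. When an answer is negative, it returns an unstable solution with algebraic coordinates.

*Proof.* Quantifier elimination computes $F$, $\Pi$, $C^*$ and both solution sets. It also computes the closure of $\Omega^\circ$, so Theorem 3.5 settles the Minty case.

Put $S=\Psi(f,K)$ and
$$\mathcal Z=\{z\in M:g(z,\xi)=0\text{ for some }\xi\in\operatorname{int}C^*\}.$$
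Compute a finite semialgebraic partition of $S$ such that $F$ has constant rank on each piece and $\Pi:\mathcal Z\to S$ is trivial over each piece. Let $S^\circ$ be the union of the interiors of the pieces relative to $S$. Each piece is a finite union of locally closed sets, so its boundary in $S$ is nowhere dense. Hence $S^\circ$ is dense in $S$.

Every $x\in S^\circ$ is regular. Indeed, for small $\rho$, the set $\{y\in S:|y-x|<\rho\}$ is contractible and lies in one piece. The part of $\mathcal Z$ above it is $Z$. If $Z$ is nonempty, triviality provides a continuous section. Since the fibers are convex, $Z$ deformation retracts onto this section and is contractible.

Next, the null quadruples form a computable semialgebraic set. The conditions $Z_\delta=\varnothing$ and $\dim\ker F(x)=r$ are first-order. For each $r\ge1$, add as a parameter a matrix $J$ whose columns are a basis of $\ker F(x)$. Apply Lemma 2.6 to the family
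$$\{(z,w):z\in L_{\delta,\eta},\ Jw\in G(z)\}\subset\mathbb R^n\times(\mathbb R^r\setminus\{0\}),$$
and then eliminate $J$.

Condition (N) is now a first-order formula in $x$. By Theorem 3.2, we can compute the semialgebraic set of unstable points of $S^\circ$. If it is nonempty, return an algebraic point of it. If it is empty, the closed set of stable solutions contains the dense set $S^\circ$, so $\Psi$ is continuous at $(f,K)$. ∎

**Remark 4.2.** In contrast with the sufficient conditions in [3–5, 8], this test is exact. Unlike those in [6, 7], it requires no knowledge of perturbed problems. The set $K$ may have corners or empty interior, and $C$ need not be polyhedral. If the reference problem is a variational inequality, so are the problems built in Step 3 of the proof of Theorem 3.2. The algorithm therefore also decides continuity of $\Psi$ within the class of vector variational inequalities. We claim no bound on its running time.

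## UNDECIDABLE STABILITY QUESTIONS FOR STAMPACCHIA PROBLEMS

In this section $C=\mathbb R^m_+$. We write $\mathbf 1$ for a vector of ones and $\mathbf 1_\tau$ for the indicator vector of a set $\tau$. For a simplicial complex $X$ on the vertices $1,\dots,N$, put
$$\widehat X=\{x\in\mathbb R^N_+:\operatorname{supp}x\text{ is empty or a face of }X\},\qquad |X|=\Big\{x\in\widehat X:\sum x_i=1\Big\}.$$
A problem is *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$.

**Theorem 5.1.** Consider the problems (SEP) such that

(i) $K$ is a product of intervals $[0,1]$ and $[-1,1]$;

(ii) $f(x,y)=F(x)(y-x)$, where each row of $F$ is an affine vector field with integer coefficients and skew-symmetric linear part;

(iii) the origin is a solution.

Then no algorithm decides whether the origin is stable. The same holds if only monotone perturbations are allowed, with $K$ either fixed or perturbed.

*Proof.* Take an instance $(X,A,\varphi)$ of Proposition 2.5(b). By subdivision and simplicial approximation, we may assume that the target is the boundary of the octahedron with vertices $\pm e_1,\pm e_2,\pm e_3$. We may also assume that $A$ is full, that is, it contains every face of $X$ whose vertices lie in $A$.

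As in [11], put $c_i=\varphi(i)$ for vertices of $A$, put $c_i=0$ for the other vertices, and let $c(x)=\sum x_ic_i$. Then $c=\varphi$ on $|A|$. By fullness, $\langle c_i,c_j\rangle\ge0$ when $i,j$ lie in a common face of $X$. Hence
$$\langle c_i,c(x)\rangle\ge x_i>0\quad\text{if }x\in\widehat X\text{ and }i\in A\cap\operatorname{supp}x. \tag{9}$$

*Step 1: the problem.* Let $\Gamma$ be the convex cone generated by $0$ and the vectors $-\mathbf 1_\tau$, where $\tau$ runs over the nonempty sets of vertices that are not faces of $X$. Compute an integer matrix $Q$ with $\Gamma=\{a:Qa\le0\}$.

Write points as $(x,u)\in\mathbb R^N\times\mathbb R^{2N+4}$ and directions as $(a,b)$, where $b=(w,t,p,q)\in\mathbb R^3\times\mathbb R\times\mathbb R^N\times\mathbb R^N$. Let $H(x)b$ be the vector with entries
$$\pm\big(p_i-x_i(\langle c_i,w\rangle+t)\big),\qquad\pm(q_i-x_ip_i),\qquad\sum_ix_iq_i,\qquad-t.$$
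The inequality $H(x)b\le0$ determines $p,q$ linearly from $(w,t)$, and otherwise says that
$$t\ge0,\qquad\sum_ix_i^3(\langle c_i,w\rangle+t)\le0. \tag{10}$$
Let $H_1(x)=H(x)-H(0)$, which is linear in $x$. Define $K=[0,1]^N\times[-1,1]^{2N+4}$ and
$$F(x,u)(a,b)=\Big(Qa,\ H(x)b-H_1(a)u+\Big(\sum_ia_i\Big)\mathbf 1\Big).$$
The bilinear part $H_1(x)b-H_1(a)u$ is skew-symmetric, so (ii) holds. At the origin, feasible directions have $a\ge0$. The two entries $\pm p_1+\sum a_i$ cannot both be negative, so (iii) holds.

*Step 2: if the origin is unstable in $\mathcal P$, then $\varphi$ extends.* Take the fields $d_k$ of Lemma 2.4, and denote their $w$-components by $w_k$. Put $\theta=1/(2N)$ and
$$z(x)=(\sigma(x-\theta\mathbf 1),0)\qquad(x\in|X|),$$
where $\sigma>0$ is so small that all these points lie in $W$. Then $\Pi z(x)=(y,0)$, where $y_i=\sigma(x_i-\theta)^+$. Note that $y\ne0$ and $\operatorname{supp}y\subset\operatorname{supp}x$.

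Let a unit vector $d=(a,b)$ satisfy (2) at $z(x)$. Then $a=-\sum\lambda_\tau\mathbf 1_\tau$ with $\lambda_\tau\ge0$. Every non-face $\tau$ contains a vertex with $x_i=0$, so
$$0\ge\langle\nu(z(x)),d\rangle=\sigma\sum_\tau\lambda_\tau\sum_{i\in\tau}(\theta-x_i)^+\ge\sigma\theta\sum_\tau\lambda_\tau.$$
Hence $a=0$ and $H(y)b\le0$. If $w=0$, then (10) at $y$ forces $t=0$ and thus $b=0$, which is impossible. Therefore
$$w\ne0,\qquad\langle c(y^3),w\rangle\le0,$$
where $y^3=(y_i^3)_i$.

For $x\in|A|$, (9) shows that $c$ has no zero on the segment $[y^3,x]$. By compactness, for large $k$ the map $-w_k\circ z$ has no zero on $|X|$. On $|A|$ it is linearly homotopic, without zeros, to $c(y^3)$, and hence homotopic to $\varphi$. Borsuk's theorem and radial projection show that $\varphi$ extends.

*Step 3: if $\varphi$ extends, monotone perturbations remove the origin.* The set
$$A'=\Big\{x\in|X|:\sum_{i\in A}x_i\ge1/N\Big\}$$
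deformation retracts onto $|A|$ by fullness. By (9), $c$ has no zero on $A'$. Any extension of $\varphi$ is therefore homotopic to $c$ on $A'$. By Borsuk's theorem, there is a continuous $\kappa:|X|\to\mathbb R^3\setminus\{0\}$ equal to $c$ on $A'$.

For $x\in\widehat X\setminus\{0\}$, put $\bar x_i=\min\{x_i,1\}$, $\mu=\max_i\bar x_i$ and
$$\beta(x)=(w,t)=\Big(-\mu\,\kappa\big(\bar x/\textstyle\sum_i\bar x_i\big),\ 1-\mu\Big).$$
Set $\beta(0)=(0,1)$. Then $\beta$ is continuous, bounded and nowhere zero, and $\beta(x)=\beta(\bar x)$. If $x_i\ge1$, then $t=0$ and $\langle c_i,w\rangle\le0$. The latter is trivial for $i\notin A$, and for $i\in A$ it follows from (9), since the argument of $\kappa$ lies in $A'$. Thus, for some $M_0\ge0$,
$$\sum_ix_i^3(\langle c_i,w\rangle+t)\le M_0\quad\text{on }\widehat X. \tag{11}$$

Extend $-(M_0+1)\beta/|\beta|^2$ continuously from $\widehat X\cap[0,1]^N$ to the cube. Compose it with the projection onto the cube and mollify. This gives a smooth map $\chi:\mathbb R^N\to\mathbb R^4$, bounded together with its first two derivatives, such that $\langle\chi,\beta\rangle<-M_0$ on $\widehat X$.

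Let $u'$ consist of the first four coordinates of $u$, and put
$$\ell_\varepsilon(x,u)=\tfrac12\sqrt\varepsilon\,|x+\mathbf 1|^2-\varepsilon^3\langle\chi(x/\varepsilon),u'\rangle,$$
$$v_\varepsilon=(\nabla_x\ell_\varepsilon,-\nabla_u\ell_\varepsilon),\qquad F_\varepsilon=F+\mathbf 1v_\varepsilon^T.$$
Then $F_\varepsilon\to F$ locally uniformly. On $K$, the symmetric part of the Jacobian of $v_\varepsilon$ is $\operatorname{diag}(\sqrt\varepsilon I+O(\varepsilon),0)$, and $\nabla_x\ell_\varepsilon=\sqrt\varepsilon(x+\mathbf 1)+O(\varepsilon^2)$. For small $\varepsilon$, the perturbed problem is therefore monotone, and $\nabla_x\ell_\varepsilon$ has positive entries on $K$.

Choose $\rho\in(0,1)$ such that $\|H_1(a)u\|_\infty\le\sum|a_i|$ for all $a$ and all $|u|<\rho$. Let $(x,u)\in K$ with $|u|<\rho$.

- If $x\notin\widehat X$, take $d=(-\mathbf 1_{\operatorname{supp}x},0)$. Then $Fd\le0$ and $\langle v_\varepsilon,d\rangle<0$.
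- If $x\in\widehat X$, take $a=0$, $(w,t)=\beta(x/\varepsilon)$, $p_i=x_i(\langle c_i,w\rangle+t)$ and $q_i=x_ip_i$. By (11), $Fd\le\varepsilon^3M_0\mathbf 1$, whereas $\langle v_\varepsilon,d\rangle<-\varepsilon^3M_0$.

In both cases $d$ is a feasible direction and $F_\varepsilon d<0$. So the perturbed problems have no solution with $|u|<\rho$.

Steps 2 and 3 show that, for each class of perturbations in the statement, the origin is unstable exactly when $\varphi$ extends. Proposition 2.5(b) completes the proof. ∎

**Remark 5.2.** Strict monotonicity yields continuity of the solution map in [4]. Theorem 5.1 shows that under mere monotonicity no algorithm recognizes the stable solutions. Moreover, extendability can be confirmed by searching through piecewise linear maps. Hence every sufficient condition that can be confirmed by an algorithm misses some stable solution of this class. Since $\Omega=\Psi$ for monotone problems by Minty's lemma, the theorem also holds for (MEP) under monotone perturbations.

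Finally, differentiability cannot be removed from Theorem 4.1.

**Theorem 5.3.** There are fixed $n,m$ with the following property. Consider the pairs $(f,K)\in\mathcal P$ such that

(i) $K=[-2,2]^n$ and $f$ is semialgebraic;

(ii) each map $f(x,\cdot)$ is piecewise affine.

Then no algorithm decides whether $\Psi$ is continuous at $(f,K)$.

*Proof.* Let $Y$ be the complex of Proposition 2.5(c), with vertices $1,\dots,n$. Let $p(v)$ have the convex entries $v_i$ and $\max_{i\in\tau}(-v_i)$, where $\tau$ runs over the nonempty non-faces of $Y$. Then $\{v:p(v)\ge0\}=\widehat Y$.

Parametrize a given edge loop piecewise linearly by the boundary of $[-1,1]^2$, with rational breakpoints. Extend it positively homogeneously to $\gamma:\mathbb R^2\to\widehat Y$. For $x\in\mathbb R^n$, write $\gamma(x)=\gamma(x_1,x_2)$. Define $f(x,x+v)$ to consist of the block
$$p(v+\gamma(x))-p(\gamma(x))+\langle\gamma(x),v\rangle\mathbf 1$$
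and the $2n$ entries
$$\pm(|x|^2-1)^+v_i+(1-|x|^2)^+\langle\gamma(x),v\rangle. \tag{12}$$

Every $x\in K$ with $|x|>1$ is a solution by (12). It is stable, since otherwise Lemma 2.3(a) and a passage to the limit would give a unit vector $d$ with $f(x,x-d)\ge0$, contrary to (12). By closedness, the points with $|x|=1$ are stable solutions too.

If $|x|<1$ and $\gamma(x)\ne0$, then $f(x,x-\gamma(x))<0$. As $x\in\operatorname{int}K$, it is not a solution. The remaining points form the set
$$\Sigma=\{x:|x|<1,\ x_1=x_2=0\},$$
and they are solutions because (12) vanishes there. We show that $\Sigma$ contains an unstable point exactly when the loop is null-homotopic.

Suppose that it is null-homotopic. Change $\gamma$ inside the square to a continuous map $\gamma_1:\mathbb R^2\to\widehat Y\setminus\{0\}$. Replace $\gamma$ by $\varepsilon\gamma_1(\cdot/\varepsilon)$ in the definition of $f$. The resulting problems converge to $(f,K)$ and have no solution in the open unit ball. Thus the origin is unstable.

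Conversely, let $x^*\in\Sigma$ be unstable. Take $(f_k,K_k)\to(f,K)$ with no solution in a fixed small ball about $x^*$. By convexity, this ball lies in $K_k$ for large $k$. The set $Y'=\widehat Y\cap\mathbb S^{n-1}$ is homeomorphic to $|Y|$ and is a neighborhood retract. So, for some $\alpha>0$, it is a retract of
$$U=\{v\in\mathbb S^{n-1}:p(v)>-\alpha\mathbf 1\}.$$
The first block of $f(x^*,x^*+v)$ is $p(v)$. By Lemma 2.3(a), there is therefore a small disc $D$ centered at $x^*$, parallel to the first two coordinate axes, such that
$$-d/|d|\in U\quad\text{for all }x\in D,\ d\in D_{f_k}(x)\text{ and large }k.$$

Let $d_k$ be the field of Lemma 2.3(b). Then $-d_k$ maps $D$ into $U$. On $\partial D$ we also have $-\gamma(x)\in D_{f_k}(x)$ for large $k$. By convexity of $D_{f_k}(x)$, the maps $-d_k$ and $\gamma/|\gamma|$ from $\partial D$ to $U$ are homotopic. Retracting onto $Y'$ shows that the loop is null-homotopic.

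Thus $\Psi$ is continuous at $(f,K)$ exactly when the loop is not null-homotopic, which is undecidable. ∎

## CONCLUSION

For semialgebraic problems in $\mathcal P$ whose objective map is continuously differentiable in its second variable, continuity of the Minty and Stampacchia solution maps under all perturbations in $\mathcal P$ can be decided from the data. For the Stampacchia problem, this fails both for individual solutions and for nondifferentiable objective maps. We have not determined the complexity of the test, nor whether continuity is decidable when the feasible set is held fixed.
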